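# Exponential worst-case GMRES iteration counts for a diagonalization based preconditioner in linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower and upper bounds are proved for the number of GMRES iterations when the optimality system of a linear-quadratic optimal control problem is preconditioned by its time periodic counterpart, as proposed by Heinkenschloss and Kroeger. The problems considered have arbitrary normalized control and observation matrices, a control penalty $\alpha$, and a $\theta$-scheme, $1/2\le\theta\le1$, whose uncontrolled time step contracts at a fixed rate. For a fixed horizon and a sufficiently fine fixed time grid, the worst-case iteration count over all such problems, state dimensions, and right hand sides is $\exp(\Theta(\alpha^{-1/2}))$ as $\alpha\to0$. The lower bound comes from two heat equations driven by one control. Right half-plane zeros of their transfer functions force the preconditioned spectrum to almost enclose the origin. The upper bound does not depend on the state dimension and grows only logarithmically with the number of time steps. For backward Euler, the lower bound extends to every $\omega$-circulant variant with $|\omega|=1$.

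**Mathematics Subject Classification.** 65F08, 65F10, 65Y05, 49M41.

*Keywords and phrases:* Optimal control, parallel-in-time, preconditioning, GMRES, lower bounds.

## 1. Introduction

This paper determines how slowly GMRES can converge with the parallel-in-time preconditioner of Heinkenschloss and Kroeger [1]. The data are

$$
A\in\mathbb R^{n_y\times n_y},\quad B\in\mathbb R^{n_y\times n_u},\quad Q=Q^T\succeq0,\quad R=R^T\succ0, \tag{1.1}
$$

an initial state $y_0$, and functions $c,d,f$. The problem is

$$
\min\ \int_0^T \tfrac12y^TQy+c^Ty+\tfrac12u^TRu+d^Tu\,\mathrm dt
\quad\text{s.t.}\quad y'+Ay+Bu=f,\quad y(0)=y_0. \tag{1.2}
$$

Mass matrices are discussed in Section 5. The preconditioner replaces the initial and final conditions in the discretized optimality system by periodic ones, after which an FFT decouples the $n_t$ time steps. It extends the method of Wu and Zhou [2] to general $A$, $B$, $Q$, $R$.

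By [1], Theorem 3.5 and its proof, the preconditioned matrix differs from the identity by a matrix of rank at most $2n_y$. Hence GMRES terminates within $2n_y+1$ steps. The experiments in [1] are far more favorable. The tabulated counts do not exceed 39 for control penalties $\alpha$ down to $10^{-5}$. Bounds for the non-unit eigenvalues are left open there. This raises the question of how far $2n_y+1$ can be improved for stable problems.

We answer it for problems with $\|Q\|\le1$ and $\|BR^{-1}B^T\|\le1/\alpha$ whose uncontrolled time step contracts at a rate $\sigma>0$. For the $\theta$-scheme with $\theta\ge1/2$ and $n_t\ge\max\{2,2\sigma T\}$, the worst-case number of iterations needed to halve the residual lies between

$$
\min\big\{\lfloor n_y/2\rfloor,\ \tfrac1{22}e^{C_1/\sqrt\alpha}\big\}
\qquad\text{and}\qquad
\min\big\{2n_y+1,\ e^{C_2/\sqrt\alpha}\log n_t\big\},
$$

where $0<\alpha\le1$ and $C_1,C_2>0$ depend only on $\sigma$ and $T$. Thus a bound independent of $n_y$ exists, but every such bound is exponential in $\alpha^{-1/2}$. The termination bound is sharp up to a factor of about four as soon as $\alpha$ is below a constant times $(\log n_y)^{-2}$. For $\sigma=T=1$, $n_t\ge32$, and $\alpha=10^{-5}$, the worst case exceeds $10^6$ iterations. The examples have symmetric positive definite $A$ with condition number below four. Their right hand sides are chosen adversarially.

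The parameter-independent results that we know concern distributed control with full observation. For symmetric $A$ and backward Euler, Bouillon, Samaey and Meerbergen [3] compute the preconditioned eigenvalues explicitly. For positive definite $A$ they obtain a problem-independent GMRES convergence factor with a skew-circulant preconditioner. Further $\omega$-circulant preconditioners are studied in [4]. The papers [5, 6] prove rates independent of $\alpha$ for a different, rotated block diagonal preconditioner. Garai [7] analyzes a continuous iteration for heat control through a map between endpoint values, which also appears in [1], Appendix B, and which we use in discrete form. We know of no earlier lower bound, or dimension-independent upper bound, on the GMRES iteration count for the general setting of [1].

Several of our tools are classical. GMRES can stagnate on unstructured matrices [8], including well conditioned ones whose spectrum surrounds the origin [9]. The task here is to produce this effect inside a stable optimal control problem and to quantify it. Right half-plane zeros are a known obstruction in cheap control [10]. The conformal mapping approach to Krylov methods is surveyed in [11]. Our choice of initial residual adapts the minimax argument for normal matrices in [12, 13].

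Section 2 sets up the preconditioned system and states the main theorem. Section 3 constructs the examples, and Section 4 proves the upper bound. Section 5 treats variants of the method, including one that needs only polynomially many periodic solves.

## 2. Preconditioned optimality system

We first recall the discretization and the preconditioner. We then reduce the preconditioned matrix to boundary values and state the main result. Norms are Euclidean, and arithmetic is exact.

### 2.1. Problem specification and discretized optimality system

Throughout, $T,\sigma>0$, $\delta t=T/n_t$, and

$$
0<\alpha\le1,\qquad \tfrac12\le\theta\le1,\qquad n_t\ge2,\qquad s:=\sigma\,\delta t\le\tfrac12. \tag{2.1}
$$

We set

$$
\gamma=\alpha^{-1/2},\qquad \varphi(z)=\frac{1+(1-\theta)\delta t\,z}{1-\theta\,\delta t\,z},\qquad \nu=\varphi(-\sigma),\qquad \rho=\nu^{n_t}.
$$

Since $1-s\le\nu\le1/(1+s)$, we have $e^{-2\sigma T}\le\rho\le1/(1+\sigma T)$. We also write

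$$
G=BR^{-1}B^T,\quad E=I+\theta\,\delta tA,\quad F=I-(1-\theta)\delta tA,\quad \Phi=E^{-1}F.
$$

**Definition 2.1.** Problem (1.2) is *admissible* if $E$ is invertible, $\|\Phi\|\le\nu$, $\|Q\|\le1$, and $\|G\|\le1/\alpha$.

**Remark 2.2.** Let $A+A^T\succeq2\sigma I$. Then $x^TEx\ge(1+\theta s)\|x\|^2$, which gives $\|E^{-1}-tI\|\le t$ for $t=1/(2+2\theta s)$. Since $E^{-1}=(1-\theta)I+\theta\Phi$, it follows that $\|\Phi\|\le\max\{\nu,(1-\theta)/\theta\}$. The condition on $\Phi$ therefore always holds for $\theta=1$. For $1/2<\theta<1$ it holds under a step size restriction independent of $A$. For $\theta=1/2$ it holds, for example, if $A$ is symmetric with spectrum in $[\sigma,4/(\sigma\delta t^2)]$.

Define $\hat y_j=\theta y_{j-1}+(1-\theta)y_j$ and $\hat p_j=\theta p_j+(1-\theta)p_{j-1}$, and let $\tilde f=f+BR^{-1}d$. The discretized optimality system [1], (3.2), reads

$$
\begin{aligned}
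Ey_j-Fy_{j-1}-\delta t\,G\hat p_j&=\delta t\,(\theta\tilde f_j+(1-\theta)\tilde f_{j-1}),\\
E^Tp_{j-1}-F^Tp_j+\delta t\,Q\hat y_j&=-\delta t\,(\theta c_{j-1}+(1-\theta)c_j),
\end{aligned}
\qquad j=1,\dots,n_t. \tag{2.2}
$$

With

$$
\mathbf x=(y_1,\dots,y_{n_t},p_0,\dots,p_{n_t-1}),\qquad w=(y_0,p_{n_t}),\qquad \boldsymbol\Pi\mathbf x=(y_{n_t},p_0),
$$

we write the left hand side of (2.2) as $\mathbf K_{\rm init}\mathbf x-\mathbf Jw$. Inserting the given $y_0$ and $p_{n_t}=0$ yields a system $\mathbf K_{\rm init}\mathbf x=\mathbf f$. Because $\theta>0$, every real vector $\mathbf f$ arises from suitable $c$ and $f$.

The preconditioner [1], (3.20), results from the periodic closure $w=\boldsymbol\Pi\mathbf x$. Thus

$$
\widetilde{\mathbf K}_{\rm per}=\mathbf K_{\rm init}-\mathbf J\boldsymbol\Pi,\qquad \mathbf P:=\widetilde{\mathbf K}_{\rm per}^{-1}\mathbf K_{\rm init}.
$$

We use two results of [1]. The matrix $\mathbf K_{\rm init}$ is invertible if $E$ is (Theorem 3.2 there). For $\theta\ge1/2$, the matrix $\widetilde{\mathbf K}_{\rm per}$ is invertible if all eigenvalues of $A$ have positive real part (Theorem 3.4 there).

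Left preconditioned GMRES, started at zero, has residuals that satisfy

$$
\mathbf r_0=\widetilde{\mathbf K}_{\rm per}^{-1}\mathbf f,\qquad \|\mathbf r_k\|=\min_{q\in\mathcal P_k}\|q(\mathbf P)\mathbf r_0\|,
$$

where $\mathcal P_k$ is the set of real polynomials of degree at most $k$ with $q(0)=1$.

### 2.2. Reduction to boundary values

Let $\mathbf H=\mathbf K_{\rm init}^{-1}\mathbf J$ and $\mathbf S=\boldsymbol\Pi\mathbf H$. Then $\mathbf Hw$ solves (2.2) with zero right hand side and boundary values $w$. We call it a *homogeneous solution*. The matrix $\mathbf S$ maps $(y_0,p_{n_t})$ to $(y_{n_t},p_0)$ and is the discrete version of [1], (B.10).

**Lemma 2.3.** *Let $E$ be invertible. Then $\widetilde{\mathbf K}_{\rm per}$ is invertible if and only if $I-\mathbf S$ is. In this case, with $\mathbf X=(I-\mathbf S)^{-1}$,*

$$
\mathbf P=I+\mathbf H\mathbf X\boldsymbol\Pi,\qquad \mathbf P\mathbf H=\mathbf H\mathbf X. \tag{2.3}
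$$

*Each eigenvalue $\mu\ne0$ of $\mathbf S$ gives an eigenvalue $1/(1-\mu)$ of $\mathbf P$.*

*Proof.* We have $\mathbf K_{\rm init}^{-1}\widetilde{\mathbf K}_{\rm per}=I-\mathbf H\boldsymbol\Pi$, whose determinant is $\det(I-\mathbf S)$. Multiplying out verifies (2.3). If $\mathbf Sw=\mu w\neq0$, then $\mathbf Hw\ne0$ is the required eigenvector. □

Define

$$
N=\theta E+(1-\theta)F=I+(2\theta-1)\delta tA,\qquad D=NE^{-1}=\theta I+(1-\theta)\Phi.
$$

As in the proof of [1], Theorem 3.2, arbitrary complex sequences satisfy

$$
\sum_{j=1}^{n_t}\Big(\hat p_j^*(Ey_j-Fy_{j-1})-(E^Tp_{j-1}-F^Tp_j)^*\hat y_j\Big)=p_{n_t}^*Ny_{n_t}-p_0^*Ny_0. \tag{2.4}
$$

Indeed, the $j$-th summand expands to $p_j^*Ny_j-p_{j-1}^*Ny_{j-1}$. For a homogeneous solution, set $W_y=\delta t\sum_j\hat y_j^*Q\hat y_j$ and $W_p=\delta t\sum_j\hat p_j^*G\hat p_j$. Then (2.4) becomes

$$
W:=W_y+W_p=p_{n_t}^*Ny_{n_t}-p_0^*Ny_0. \tag{2.5}
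$$

Multiplying the objective by $\gamma$ replaces $(Q,G,p)$ by $(\gamma Q,G/\gamma,\gamma p)$. We call this the *balanced scaling*. It changes $\mathbf P$ and $\mathbf S$ by diagonal similarities with condition number $\gamma$. In this scaling, admissible problems satisfy $\|Q\|,\|G\|\le\gamma$.

### 2.3. Worst-case iteration count

For $0<\varepsilon<1$, let $k_*(n_y)$ be the smallest $k$ such that $\|\mathbf r_k\|\le\varepsilon\|\mathbf r_0\|$ for all admissible problems with at most $n_y$ states and all right hand sides. The preconditioner is invertible for these problems by Theorem 4.1. Define

$$
\beta=\frac{\sigma T^2\rho^2}{3(1+s)^3(1-\rho^2)^2},\qquad \Lambda=\frac\gamma\sigma+\frac7{1-\rho}. \tag{2.6}
$$

**Theorem 2.4.** *If (2.1) holds, then*

$$
\min\Big\{\Big\lfloor\frac{n_y}2\Big\rfloor,\ \frac{1-\varepsilon}{11}e^{\beta\gamma}\Big\}\le k_*(n_y)\le\min\Big\{2n_y+1,\ 2+e^{\pi\Lambda/2}\log\frac{2\gamma\Lambda^4\sqrt{n_t}}\varepsilon\Big\}.
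$$

*In particular, for fixed $\sigma,T,\theta,n_t,\varepsilon$, the number $k_\infty=\sup_{n_y}k_*(n_y)$ satisfies*

$$
\beta\le\liminf_{\alpha\to0}\sqrt\alpha\,\log k_\infty\le\limsup_{\alpha\to0}\sqrt\alpha\,\log k_\infty\le\frac\pi{2\sigma}.
$$

*Proof.* The lower bound follows from Theorem 3.1(i). By (2.3), the minimal polynomial of $\mathbf P$ has degree at most $2n_y+1$. The other upper bound follows from Theorem 4.2. □

The constant $\beta$ does not degenerate under time refinement. It is at least $2\sigma T^2/(81\sinh^2(2\sigma T))$, and it tends to $\sigma T^2/(12\sinh^2(\sigma T))$ as $\delta t\to0$. For $\sigma T\le1$ the two exponents therefore agree up to an absolute factor.

**Remark 2.5.** Let $\sigma=T=1$, $n_t\ge32$, and $\alpha=10^{-5}$. Then $\rho\ge0.367$, $\beta\ge0.0546$, and $e^{\beta\gamma}>3\cdot10^7$. For $\varepsilon=1/2$ this gives $k_\infty>10^6$. Theorem 3.1 also gives a problem with $n_y\le1024$ on which the first 511 iterations reduce the residual by less than $0.02\%$.

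## 3. Lower bound

We specify the examples in Section 3.1 and locate one eigenvalue of each spatial mode in Section 3.2. Section 3.3 shows that no residual polynomial of moderate degree is small on the resulting curve. Section 3.4 converts this into a statement about GMRES.

### 3.1. Problem specification

Let $\Sigma=\operatorname{diag}(1,-1)$ and $b=(1,\sqrt2)^T/\sqrt3$. For a symmetric positive semidefinite matrix $L$, consider

$$
A=\sigma I+\begin{pmatrix}L&0\\0&7L\end{pmatrix},\quad B=-b\otimes I,\quad Q=(\Sigma bb^T\Sigma)\otimes I,\quad R=\alpha I. \tag{3.1}
$$

If $L$ discretizes $-\kappa\partial_{xx}$, the state equation with $f=0$ is a discretization of

$$
\begin{aligned}
\partial_ty^{(1)}-\kappa\,\partial_{xx}y^{(1)}+\sigma y^{(1)}&=\sqrt{1/3}\;u,\\
\partial_ty^{(2)}-7\kappa\,\partial_{xx}y^{(2)}+\sigma y^{(2)}&=\sqrt{2/3}\;u,
\end{aligned} \tag{3.2}
$$

and the observed quantity is $(y^{(1)}-\sqrt2\,y^{(2)})/\sqrt3$.

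**Theorem 3.1.** *Assume (2.1) and let $k\ge1$. In each of the following cases, problem (3.1) has a right hand side $\mathbf f\ne0$ for which*

$$
\|\mathbf r_k\|\ge\big(1-11\,k\,e^{-\beta/\sqrt\alpha}\big)\|\mathbf r_0\|. \tag{3.3}
$$

*(i) $L$ is a suitable diagonal matrix of order at most $k+1$ with entries in $[0,2\sigma/5]$. This problem is admissible.*

*(ii) $L$ is any symmetric positive semidefinite matrix that has an eigenvalue within $\varepsilon_0$ of every point of $[0,2\sigma/5]$. Here $\varepsilon_0>0$ depends only on $k,\alpha,\sigma,T,\theta,n_t$.*

Case (ii) covers the standard discretization of (3.2) on $(0,1)$ with Dirichlet conditions. With central differences on $m$ interior points, the square roots of the eigenvalues of $L$ are $2\sqrt\kappa(m+1)\sin(l\pi/(2m+2))$, $l=1,\dots,m$. Their gaps are at most $\pi\sqrt\kappa$. Hence (ii) applies for all sufficiently small $\kappa$ and all $m\ge\sqrt{\sigma/\kappa}$.

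The theorem is proved in Section 3.4.

### 3.2. Eigenvalues of a single mode

Let $L=\xi\ge0$ be a scalar, and denote the corresponding matrices by $\mathbf S_\xi$ and $\mathbf P_\xi$. For $\xi>0$ the transfer function $z\mapsto b^T\Sigma(zI+A)^{-1}b$ vanishes at

$$
z=5\xi-\sigma.
$$

We will show that $\mathbf S_\xi$ has an eigenvalue near $\mu_0(\xi)=\varphi(5\xi-\sigma)^{n_t}$. We use the range $0<\xi\le\xi_{\max}$, where

$$
5\xi_{\max}-\sigma=\frac{\sigma}{1+(2\theta-1)s}.
$$

Then $\xi_{\max}\le2\sigma/5$. On this range $\varphi(z)$ increases from $\nu$ to $1/\nu$, and $\mu_0$ increases from $\rho$ to $1/\rho$. Put

$$
\eta=\frac{\pi}{2(1+\rho)\beta\gamma}.
$$

**Lemma 3.2.** *There is a continuous function $\mu$ on $(0,\xi_{\max}]$ such that $\mu(\xi)$ is an eigenvalue of $\mathbf S_\xi$, $\operatorname{Im}\mu(\xi)>0$, and*

$$
\frac{|\mu(\xi)-\mu_0(\xi)|^2}{(\mu_0(\xi)-\rho)^2}\le\frac{\eta}{1-\rho}\operatorname{Im}\mu(\xi). \tag{3.4}
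$$

*Proof.* We use the balanced scaling, so that $G=\gamma bb^T$ and $Q=\Sigma G\Sigma$. The matrices $E$, $F$, $N$ are diagonal, and $N$ is positive definite. The Hermitian form

$$
[x,x']=x^*\Sigma Nx'
$$

on $\mathbb C^2$ is thus indefinite. See [14] for background on such forms.

*Step 1: Time reversal.* Substitution in (2.2) shows that if $(y_j,p_j)$ is a homogeneous solution, then so is $(-i\Sigma p_{n_t-j},\,i\Sigma y_{n_t-j})$. The boundary values $w=(x,i\Sigma x)$ are invariant under this map. By uniqueness, the solution with these boundary values satisfies

$$
p_j=i\Sigma y_{n_t-j},\qquad \hat p_j=i\Sigma\hat y_{n_t+1-j}.
$$

Define $Z\in\mathbb C^{2\times2}$ by $Zx=y_{n_t}$. Then $\mathbf S_\xi(x,i\Sigma x)=(Zx,i\Sigma Zx)$, so the eigenvalues of $Z$ are eigenvalues of $\mathbf S_\xi$. Moreover $W_y=W_p$, and (2.5) gives

$$
W_y=W_p=\operatorname{Im}[x,Zx]. \tag{3.5}
$$

*Step 2: Selection of the eigenvalue.* Suppose that (3.5) vanishes. Then $G\hat p_j=0$ and $b^T\Sigma\hat y_j=0$ for all $j$. The first relation gives $y_j=\Phi^jx$. The second, for $j=1,2$, gives

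$$
b^T\Sigma Dx=b^T\Sigma\Phi Dx=0.
$$

The diagonal entries of $\Phi$ are distinct, the entries of $b$ are nonzero, and $D$ is invertible. Hence $x=0$.

Thus $\operatorname{Im}[x,Zx]>0$ for all $x\ne0$. The matrix $i\Sigma$ has the same property, and so does every convex combination of $Z$ and $i\Sigma$. None of these matrices can have a real eigenvalue. Therefore $Z$, like $i\Sigma$, has exactly one eigenvalue $\mu$ in the upper half-plane. It is simple, so it depends continuously on $\xi$. From now on, $x$ is a corresponding eigenvector. By (3.5),

$$
W_p=[x,x]\operatorname{Im}\mu,\qquad [x,x]>0. \tag{3.6}
$$

*Step 3: An unobserved trajectory.* Let $v=(\sqrt2,1)^T$ and $z=5\xi-\sigma$. Then

$$
Qv=0,\qquad (zI+A)v=6\sqrt6\,\xi\,b,\qquad [v,v]=1-(2\theta-1)\delta t\,z\ge\frac1{1+s}.
$$

With $\varphi=\varphi(z)$, the sequence $\tilde y_j=\varphi^jv$ satisfies

$$
E\tilde y_j-F\tilde y_{j-1}=\delta t\,u_jb,\qquad u_j=\frac{6\sqrt6\,\xi\,\varphi^{j-1}}{1-\theta\,\delta t\,z}.
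$$

Apply (2.4) to $\tilde y$ and to the adjoint $p$ of the solution with boundary values $(x,i\Sigma x)$. The second term in each summand vanishes because $Qv=0$. Since $p_0=\mu p_{n_t}$, we obtain

$$
\delta t\sum_ju_j\,\hat p_j^*b=-i(\mu_0-\bar\mu)[x,v].
$$

The Cauchy–Schwarz inequality and (3.6) give

$$
|\mu-\mu_0|^2\,|[x,v]|^2\le\gamma^{-1}\Big(\delta t\sum_ju_j^2\Big)[x,x]\operatorname{Im}\mu.
$$

The Gram determinant $[x,x][v,v]-|[x,v]|^2$ equals $|\det(x,v)|^2\det(\Sigma N)$ and is therefore nonpositive. Consequently,

$$
|\mu-\mu_0|^2\le\frac{1+s}{\gamma}\Big(\delta t\sum_ju_j^2\Big)\operatorname{Im}\mu. \tag{3.7}
$$

*Step 4: The constant.* By the inequality of arithmetic and geometric means,

$$
\mu_0-\rho=(\varphi-\nu)\sum_{j=0}^{n_t-1}\varphi^j\nu^{n_t-1-j}\ge\frac{5\xi\,T\,(\varphi\nu)^{(n_t-1)/2}}{(1-\theta\,\delta t\,z)(1+\theta s)}.
$$

The sum $\sum_{j=0}^{n_t-1}\varphi^{2j-(n_t-1)}$ is an even convex function of $\log\varphi$. On $[\nu,1/\nu]$ it is therefore largest at $\varphi=\nu$. Hence

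$$
\frac{\delta t\sum_ju_j^2}{(\mu_0-\rho)^2}\le\frac{216}{25}\,\frac{(1+s)^2\,\delta t}{T^2}\,\frac{\nu^2}{1-\nu^2}\,\frac{1-\rho^2}{\rho^2}\le\frac{108}{25}\,\frac{(1+s)^2(1-\rho^2)}{\sigma T^2\rho^2}.
$$

The last step uses $\nu^{-2}-1\ge2s$. Inserting this into (3.7) and using $108/25<3\pi/2$ proves (3.4). □

### 3.3. Polynomials on the eigenvalue curve

Introduce the variable

$$
\zeta=\frac{1-\rho}{\mu-\rho},\qquad\text{so that}\qquad \lambda=\frac1{1-\mu}=\frac{\zeta}{(1-\rho)(\zeta-1)}. \tag{3.8}
$$

The points $\lambda=0$ and $\lambda=\infty$ become $\zeta=0$ and $\zeta=1$. Let $\zeta(\xi)$ and $\zeta_0(\xi)$ be the images of $\mu(\xi)$ and $\mu_0(\xi)$. Inequality (3.4) reads $|\zeta-\zeta_0|^2\le\eta|\operatorname{Im}\zeta|$. Since $\zeta_0$ is real,

$$
0<|\operatorname{Im}\zeta(\xi)|\le|\zeta(\xi)-\zeta_0(\xi)|\le\eta. \tag{3.9}
$$

As $\xi$ increases, $\zeta_0(\xi)$ decreases from $+\infty$ to $\rho/(1+\rho)$. The curve $\zeta(\xi)$ and its conjugate thus bound a channel of width $O(\sqrt\alpha)$. The point $\zeta=1$ lies deep inside this channel when $\alpha$ is small.

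By (3.9), $\mu(\xi)\to\rho$ as $\xi\to0$. We set $\mu(0)=\rho$, which is an eigenvalue of $\mathbf S_0$ by continuity. By Lemma 2.3, $\lambda(\xi)=1/(1-\mu(\xi))$ is an eigenvalue of $\mathbf P_\xi$, and it is continuous on $[0,\xi_{\max}]$.

**Lemma 3.3.** *For $k\ge1$ and $q\in\mathcal P_k$,*

$$
\max_{0\le\xi\le\xi_{\max}}|q(\lambda(\xi))|\ge1-10.8\,k\,e^{-\beta\gamma}.
$$

*Proof.* We may assume $\beta\gamma>\pi/2$, since otherwise the right hand side is negative. Put $a=\rho/(1+\rho)+\eta$. Then

$$
\frac{\pi(1-a)}{2\eta}=\beta\gamma-\frac\pi2>0,\qquad |\zeta(\xi_{\max})|\le a. \tag{3.10}
$$

Let $\mathcal C$ consist of the curve $\zeta(\xi)$, its conjugate, and $\infty$. It is a compact connected subset of the Riemann sphere and does not meet $\mathbb R$. The component $\Omega$ of its complement that contains $\mathbb R$ is simply connected. Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$.

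By (3.8), $q(\lambda)$ is a rational function of $\zeta$ whose only possible pole is at $1$, with order at most $k$. Hence

$$
q(\lambda)\left(\frac{\chi(\zeta)-\chi(1)}{1-\overline{\chi(1)}\chi(\zeta)}\right)^k
$$

is holomorphic in $\Omega$. Since $q$ is real, the maximum principle at $\zeta=0$ gives

$$
\max_\xi|q(\lambda(\xi))|\ge|\chi(1)|^k\ge1-k\,g(1),\qquad g:=-\log|\chi|. \tag{3.11}
$$

It remains to bound $g(1)$. Koebe's one-quarter theorem and (3.10) give $|(\chi^{-1})'(0)|\le4a$. The growth theorem for univalent functions then gives

$$
|\zeta|\le\frac{4a|\chi(\zeta)|}{(1-|\chi(\zeta)|)^2}.
$$

Both theorems can be found in [15], Chapter I. It follows that $g\le\log(3+2\sqrt2)$ at all points of $\Omega$ with $|\zeta|\ge a$.

Let $\Omega_1$ be the component of $\Omega\cap\{\operatorname{Re}\zeta>a\}$ that contains $1$. By (3.9) and (3.10), each of the two curves runs from $\{\operatorname{Re}\zeta\le a\}$ to $+\infty$ within one half of the strip $|\operatorname{Im}\zeta|\le\eta$. Any path in $\{\operatorname{Re}\zeta>a\}$ from the real axis to an edge of this strip must meet one of them. Therefore $\Omega_1$ is contained in the half-strip $\{\operatorname{Re}\zeta>a,\ |\operatorname{Im}\zeta|<\eta\}$.

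The function

$$
h(\zeta)=\frac2\pi\arctan\frac{\cos(\pi\operatorname{Im}\zeta/(2\eta))}{\sinh(\pi(\operatorname{Re}\zeta-a)/(2\eta))}
$$

is positive and harmonic in the half-strip and tends to $1$ on its open left edge. The function $g$ is bounded and harmonic in $\Omega_1$ and tends to $0$ at boundary points in $\mathcal C$. For bounded functions the maximum principle allows finitely many exceptional boundary points ([15], Chapter I), here the two corners. It gives $g\le\log(3+2\sqrt2)\,h$ in $\Omega_1$.

Finally, $\arctan(1/\sinh t)=2\arctan e^{-t}\le2e^{-t}$ for $t>0$. With (3.10) we obtain

$$
g(1)\le\frac4\pi\log(3+2\sqrt2)\,e^{\pi/2}e^{-\beta\gamma}\le10.8\,e^{-\beta\gamma}.
$$

Inserting this into (3.11) completes the proof. □

### 3.4. From eigenvalues to residuals

The matrices $\mathbf P_\xi$ need not be normal, but different modes are orthogonal. This is enough.

*Proof of Theorem 3.1.* For each $\xi\in[0,\xi_{\max}]$ there is a real unit vector $\mathbf e_\xi$ such that

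$$
\|q(\mathbf P_\xi)\mathbf e_\xi\|\ge|q(\lambda(\xi))|\quad\text{for all real polynomials }q. \tag{3.12}
$$

For $\xi=0$, take a real eigenvector. For $\xi>0$, the eigenvalue is not real, so an eigenvector $\mathbf v$ has linearly independent real and imaginary parts. Normalize it so that $\|\operatorname{Re}(e^{it}\mathbf v)\|$ has its minimum over real $t$ at $t=0$, with value $1$. Then $\mathbf e_\xi=\operatorname{Re}\mathbf v$ satisfies $q(\mathbf P_\xi)\mathbf e_\xi=\operatorname{Re}(q(\lambda(\xi))\mathbf v)$, which gives (3.12).

For a nonempty compact set $\Xi\subset[0,\xi_{\max}]$, let

$$
\mathcal M(\Xi)=\min_{q\in\mathcal P_k}\max_{\xi\in\Xi}|q(\lambda(\xi))|,
$$

and let $q_*$ be a minimizer. Consider the vectors

$$
\Big(\operatorname{Re}\big(\overline{q_*(\lambda(\xi))}\,\lambda(\xi)^j\big)\Big)_{j=1}^k\in\mathbb R^k
$$

at the points $\xi\in\Xi$ where $|q_*(\lambda(\xi))|=\mathcal M(\Xi)$. Their convex hull contains zero, since otherwise a separating hyperplane would give a perturbation of $q_*$ with a smaller maximum. By Carathéodory's theorem, zero is a convex combination of at most $k+1$ of them, with points $\xi_l$ and weights $t_l$. For every $q\in\mathcal P_k$ the cross terms then cancel, and

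$$
\sum_lt_l|q(\lambda(\xi_l))|^2=\mathcal M(\Xi)^2+\sum_lt_l|(q-q_*)(\lambda(\xi_l))|^2\ge\mathcal M(\Xi)^2. \tag{3.13}
$$

Suppose that all $\xi_l$ are eigenvalues of $L$. An orthogonal diagonalization of $L$ splits $\mathbf P$ into an orthogonal direct sum of modal matrices. Choose $\mathbf r_0$ with components $\sqrt{t_l}\,\mathbf e_{\xi_l}$ in these modes and zero in all others, and set $\mathbf f=\widetilde{\mathbf K}_{\rm per}\mathbf r_0$. Then $\|\mathbf r_0\|=1$, and (3.12) and (3.13) give $\|\mathbf r_k\|\ge\mathcal M(\Xi)$.

For (i), take $\Xi=[0,\xi_{\max}]$ and $L=\operatorname{diag}(\xi_l)$, and apply Lemma 3.3. The spectrum of $A$ lies in $[\sigma,19\sigma/5]$. By (2.1), the diagonal entries of $\Phi$ lie in $(0,\nu]$. Since $\|Q\|=1$ and $\|G\|=1/\alpha$, the problem is admissible.

For (ii), let $\Xi$ be the set of eigenvalues of $L$ in $[0,\xi_{\max}]$. Because $\lambda$ is continuous and not constant, $\max_\xi|q(\lambda(\xi))|$ is a norm on the real polynomials of degree at most $k$. The functions $q\circ\lambda$ with $q$ in the compact unit sphere of this norm are equicontinuous. Hence $\mathcal M(\Xi)\to\mathcal M([0,\xi_{\max}])$ as $\varepsilon_0\to0$, uniformly in $L$. Since $10.8<11$, Lemma 3.3 gives (3.3) for small $\varepsilon_0$. □

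The vectors $\mathbf e_\xi$ can be taken in the range of $\mathbf H$. Then $\mathbf f$ lies in the range of $\mathbf J$, so it is generated by an initial state and a final adjoint value alone.

## 4. Upper bound

We now show that every admissible problem leaves a channel of width at least a constant times $\sqrt\alpha$ free of eigenvalues, with a bounded resolvent inside. We then use the channel to construct residual polynomials.

### 4.1. Spectrum and resolvent

**Theorem 4.1.** *Assume (2.1), consider an admissible problem in the balanced scaling, and let $\Gamma=(1-\rho)\gamma/\sigma$. Then*

$$
\|\mathbf S\|\le\rho+\Gamma,\qquad\|\mathbf H\|\le\sqrt{n_t}\,(1+\Gamma).
$$

*If $\delta_\mu:=|\mu|-\rho>0$ and $\delta_\mu^2>\Gamma|\operatorname{Im}\mu|$, then $\mu I-\mathbf S$ is invertible and*

$$
\|(\mu I-\mathbf S)^{-1}\|\le\frac1{\delta_\mu}+\frac{\Gamma}{\delta_\mu^2-\Gamma|\operatorname{Im}\mu|}. \tag{4.1}
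$$

*In particular, $\widetilde{\mathbf K}_{\rm per}$ is invertible and $\|\mathbf X\|\le(1+\gamma/\sigma)/(1-\rho)$.*

*Proof.* From $\|\Phi\|\le\nu$ we get $\|D\|\le1$ and $\|E^{-1}\|\le1-\theta+\theta\nu=1/(1+\theta s)$. A homogeneous solution with boundary values $w$ satisfies

$$
y_{n_t}=\Phi^{n_t}y_0+E^{-1}a_y,\qquad p_0=(\Phi^T)^{n_t}p_{n_t}+E^{-T}a_p, \tag{4.2}
$$

where

$$
a_y=\delta t\sum_j\Phi^{n_t-j}G\hat p_j,\qquad a_p=-\delta t\sum_j(\Phi^T)^{j-1}Q\hat y_j.
$$

We have $G^2\preceq\gamma G$, $Q^2\preceq\gamma Q$, and

$$
\delta t\sum_{j=0}^{n_t-1}\nu^{2j}\le\delta t\,\frac{1-\rho}{1-\nu}=\frac{(1+\theta s)(1-\rho)}\sigma.
$$

The Cauchy–Schwarz inequality therefore yields

$$
\|(a_y,a_p)\|\le(1+\theta s)\,\ell,\qquad\text{where }\ \ell:=\Big(\frac{\Gamma W}{1+\theta s}\Big)^{1/2}. \tag{4.3}
$$

Insert (4.2) into (2.5). The terms containing $\Phi^{n_t}$ cancel, and

$$
W=p_{n_t}^*Da_y-a_p^*Dy_0. \tag{4.4}
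$$

Thus $W\le(1+\theta s)\ell\|w\|$, that is, $\ell\le\Gamma\|w\|$. Now (4.2) gives $\|\mathbf Sw\|\le\rho\|w\|+\ell$. The same estimate for partial sums gives $\|(y_j,p_{j-1})\|\le\|w\|+\ell$ for each $j$. This proves the bounds on $\mathbf S$ and $\mathbf H$.

Next let $g=(g_y,g_p)=(\mu I-\mathbf S)w$ and $C_\mu=(\mu I-\Phi^{n_t})^{-1}$, so that $\|C_\mu\|\le1/\delta_\mu$. By (4.2),

$$
y_0=C_\mu(E^{-1}a_y+g_y),\qquad p_{n_t}=C_\mu^T(E^{-T}a_p+g_p). \tag{4.5}
$$

Insert this into (4.4) and use $C_{\bar\mu}-C_\mu=(\mu-\bar\mu)C_\mu C_{\bar\mu}$. All matrices involved commute, so

$$
W=(\mu-\bar\mu)\,a_p^*DE^{-1}C_\mu C_{\bar\mu}a_y+g_p^*C_{\bar\mu}Da_y-a_p^*DC_\mu g_y.
$$

With (4.3) and $2\|a_y\|\|a_p\|\le\|(a_y,a_p)\|^2$, this gives

$$
\ell^2\le\Gamma\Big(\frac{|\operatorname{Im}\mu|}{\delta_\mu^2}\ell^2+\frac{\|g\|}{\delta_\mu}\ell\Big),\qquad\text{hence}\qquad \ell\le\frac{\Gamma\delta_\mu\|g\|}{\delta_\mu^2-\Gamma|\operatorname{Im}\mu|}.
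$$

By (4.5), $\|w\|\le(\ell+\|g\|)/\delta_\mu$, which proves (4.1). The last assertions follow by taking $\mu=1$ and using Lemma 2.3. □

### 4.2. Convergence of GMRES

**Theorem 4.2.** *Assume (2.1). For every admissible problem, every right hand side, and every $k\ge1$,*

$$
\|\mathbf r_{k+1}\|\le2\gamma\Lambda^4\exp\big(-k\,e^{-\pi\Lambda/2}\big)\,\sqrt{n_t}\,\|\boldsymbol\Pi\mathbf r_0\|.
$$

*Proof.* We work in the balanced scaling. Let $\tau=1/\Lambda=(1-\rho)/(\Gamma+7)\le1/7$, and define

$$
\mathcal R=\{\zeta:\ -\tau\le\operatorname{Re}\zeta\le2+\tau,\ |\operatorname{Im}\zeta|\le\tau\},\qquad \mu_\zeta=\rho+\frac{1-\rho}\zeta.
$$

For $\zeta\in\mathcal R\setminus\{0\}$ we have $|\zeta|-\operatorname{Re}\zeta\le3\tau$. Therefore

$$
|\zeta|\,(|\mu_\zeta|-\rho)\ge1-\rho-3\tau=(\Gamma+4)\tau,\qquad |\zeta|^2|\operatorname{Im}\mu_\zeta|\le(\Gamma+7)\tau^2.
$$

Since $(\Gamma+4)^2-\Gamma(\Gamma+7)=\Gamma+16$, Theorem 4.1 applies at all these $\mu_\zeta$. On $\partial\mathcal R$, where $|\zeta|\ge\tau$, it gives

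$$
|\zeta|^{-2}\|(\mu_\zeta I-\mathbf S)^{-1}\|\le\tfrac54\Lambda^2. \tag{4.6}
$$

The function

$$
\psi(\zeta)=\left(\frac{\tanh(\pi\Lambda/4)}{\tanh(\pi\Lambda(1-\zeta)/4)}\right)^k
$$

satisfies $\psi(0)=1$. Its only pole in $\mathcal R$ is at $1$ and has order $k$. The hyperbolic tangent in the denominator has modulus $1$ on the horizontal sides of $\mathcal R$. On the vertical sides its modulus is at least $\tanh(\pi(\Lambda+1)/4)$. Integrating $(\log\tanh t)'\ge4e^{-2t}$ over $[\pi\Lambda/4,\pi(\Lambda+1)/4]$ shows that

$$
|\psi|\le\varepsilon_k:=\exp(-k\,e^{-\pi\Lambda/2})\quad\text{on }\partial\mathcal R. \tag{4.7}
$$

Let $\mu$ lie outside the closed set $\{\mu_\zeta:\zeta\in\mathcal R\setminus\{0\}\}$, and put $\lambda=1/(1-\mu)$. The kernel

$$
\frac{1-\rho}{\zeta^2(\mu_\zeta-\mu)}=\frac{(1-\rho)\lambda}{\zeta\,\big(\zeta-(1-\rho)\lambda(\zeta-1)\big)}
$$

has a simple pole at $\zeta=0$ with residue $1$ and no other pole in $\mathcal R$. Near $\zeta=1$ it equals

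$$
\sum_{l\ge1}((1-\rho)\lambda)^l(\zeta-1)^{l-1}\zeta^{-l-1}.
$$

After multiplication by $\psi$, only the terms with $l\le k$ have a residue at $1$. Thus

$$
q(\lambda):=\frac{1-\rho}{2\pi i}\oint_{\partial\mathcal R}\frac{\psi(\zeta)}{\zeta^2(\mu_\zeta-\mu)}\,\mathrm d\zeta
$$

is a polynomial in $\mathcal P_k$. This identity holds for $\mu$ in a neighborhood of the spectrum of $\mathbf S$. We may therefore substitute $\mathbf S$ for $\mu$ and $\mathbf X$ for $\lambda$. The contour has length $4+8\tau<6$, so (4.6) and (4.7) give

$$
\|q(\mathbf X)\|\le2(1-\rho)\Lambda^2\varepsilon_k.
$$

By (2.3),

$$
q(\mathbf P)(I-\mathbf P)=-\mathbf H\,q(\mathbf X)\,\mathbf X\,\boldsymbol\Pi.
$$

Theorem 4.1 gives $\|\mathbf H\|\le\sqrt{n_t}\,\Lambda$ and $\|\mathbf X\|\le\Lambda/(1-\rho)$. Returning to the original scaling costs a factor of at most $\gamma$. Since $(1-\lambda)q(\lambda)$ belongs to $\mathcal P_{k+1}$, the result follows. □

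The vector $\boldsymbol\Pi\mathbf r_0$ contains two of the $2n_t$ blocks of $\mathbf r_0$. If these are at most a fixed multiple of the root mean square block size, then $\sqrt{n_t}\|\boldsymbol\Pi\mathbf r_0\|=O(\|\mathbf r_0\|)$. In that case the iteration bound is uniform in $n_t$ as well as in $n_y$.

### 4.3. Comparison with previous estimates

For distributed control with full observation, the balanced matrices satisfy $G=Q$. The coupling terms then cancel in the derivative of $\|y\|^2-\|p\|^2$. This is how [7] shows that the continuous endpoint map for heat control is nonexpansive, so that its eigenvalues satisfy $|\mu|\le1$. For $\mu\ne1$ this corresponds to $\operatorname{Re}\lambda\ge1/2$.

In (3.1) the balanced matrices differ only by the reflection $\Sigma$. Nevertheless, by Lemma 3.2 the eigenvalues approach every point of $[\rho,1/\rho]$ as $\alpha\to0$. Those beyond $1$ give eigenvalues of $\mathbf P$ close to the negative real axis.

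What remains true for all admissible problems is the inclusion

$$
\max\{|\mu|-\rho,0\}^2\le\Gamma\,|\operatorname{Im}\mu|
$$

for the eigenvalues of $\mathbf S$, which follows from Theorem 4.1. For this class it supplies bounds on the non-unit eigenvalues of $\mathbf P$, as sought in [1], Appendix B.

## 5. Extensions

**Mass matrices and other Krylov methods.** A symmetric positive definite mass matrix $M$ is removed by the substitution $(y,p)\mapsto(M^{1/2}y,M^{1/2}p)$. If the transformed problem is admissible, Theorem 4.2 holds with the additional factor $\operatorname{cond}(M)^{1/2}$.

The argument of Section 3.4 uses only the modal eigenvalues and the orthogonality of different modes. Theorem 3.1 therefore also holds for right preconditioning and for any positive scaling of the objective. It applies to every method whose residual has the form $q(\mathbf P)\mathbf r_0$ with $q\in\mathcal P_k$. This includes restarted GMRES and BiCGStab, if $k$ counts products with $\mathbf P$.

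**Other circulants.** In [3], replacing the circulant by a skew-circulant removes a loss of robustness for short horizons. The analogous modification of (2.2) is the closure

$$
y_0=\omega y_{n_t},\qquad p_{n_t}=\bar\omega p_0,\qquad|\omega|=1. \tag{5.1}
$$

For backward Euler, no fixed $\omega$ avoids the lower bound.

**Corollary 5.1.** *Assume (2.1) with $\theta=1$, and let $|\omega|=1$ and $k\ge1$. There is an admissible problem with at most $4(k+1)$ states, and a nonzero right hand side, for which GMRES with the preconditioner defined by (5.1) satisfies (3.3). The right hand side is real if $\omega=\pm1$ and may be complex otherwise.*

*Proof.* The preconditioner is invertible for every admissible problem. Indeed, a homogeneous solution satisfying (5.1) has $W=0$ by (2.5). Then (4.2) and (4.3) force $y_0=p_{n_t}=0$.

Take the problem from Theorem 3.1(i). Let $\omega=e^{i\phi}$, and let $U$ be the plane rotation by $\phi/n_t$. Define a real problem by

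$$
I+\delta tA'=E\otimes U,\qquad B'=B\otimes I_2,\qquad Q'=Q\otimes I_2,\qquad R'=\alpha I.
$$

It is admissible because $\|(E\otimes U)^{-1}\|=\|E^{-1}\|$. Substitute

$$
y'_j=(I\otimes U^{-j})y_j,\qquad p'_j=(I\otimes U^{1-j})p_j.
$$

Up to the factor $I\otimes U^{1-j}$ in the $j$-th pair of equations, the scheme becomes two copies of the original one. The closure (5.1) becomes

$$
y_0=\omega(I\otimes U^{-n_t})y_{n_t},\qquad p_{n_t}=\bar\omega(I\otimes U^{n_t})p_0.
$$

On the eigenspace of $U^{n_t}$ for the eigenvalue $\omega$, this is the periodic closure. The new preconditioned matrix thus has an invariant subspace on which it is unitarily similar to $\mathbf P$. For $\omega=\pm1$ the subspace and the similarity can be taken real. Complex residual polynomials give no improvement for a real matrix and a real vector, so (3.3) carries over. □

**A method with a polynomial bound.** The periodic solves themselves are not responsible for the exponential growth. By (2.3), the boundary values $w=\boldsymbol\Pi\mathbf x$ of the solution satisfy

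$$
\mathbf Xw=\boldsymbol\Pi\mathbf r_0,\qquad \mathbf X=I+\boldsymbol\Pi\widetilde{\mathbf K}_{\rm per}^{-1}\mathbf J, \tag{5.2}
$$

and then $\mathbf x=\widetilde{\mathbf K}_{\rm per}^{-1}(\mathbf f-\mathbf Jw)$. A product with $\mathbf X$ or $\mathbf X^T$ costs one parallel-in-time solve with $\widetilde{\mathbf K}_{\rm per}$ or its transpose.

For an admissible problem in the balanced scaling, Theorem 4.1 gives

$$
\operatorname{cond}(\mathbf X)\le\frac{(1+\rho+\Gamma)(1+\gamma/\sigma)}{1-\rho}\le\Lambda^2.
$$

By the standard Chebyshev estimate, conjugate gradients on the normal equations of (5.2) reduce the residual of (5.2) by a factor $\varepsilon$ within $\lceil\tfrac12\Lambda^2\log(2/\varepsilon)\rceil$ steps. For fixed $\sigma$ and $T$ this is $O(\alpha^{-1}\log(2/\varepsilon))$, uniformly in $n_y$ and $n_t$.

## 6. Conclusions

For admissible problems under (2.1), GMRES with the time periodic preconditioner has an iteration bound that is independent of the state dimension and logarithmic in the number of time steps. The best such bound grows like $\exp(\Theta(\alpha^{-1/2}))$. For dimensions below the exponential threshold of the lower bound, the termination bound $2n_y+1$ can be improved by at most a constant factor. Stability, symmetry, and good conditioning of $A$ do not prevent this.

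These are worst-case statements and do not conflict with the experiments in [1]. They show that a theory explaining those experiments must use further properties of the problem or of its data. We have not determined the best constant in the exponent or its behavior for long horizons.

## References

[1] M. Heinkenschloss and N.J. Kroeger, A new diagonalization based method for parallel-in-time solution of linear-quadratic optimal control problems. *ESAIM Control Optim. Calc. Var.* **30** (2024) Paper No. 62.

[2] S.-L. Wu and T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems. *ESAIM Control Optim. Calc. Var.* **26** (2020) Paper No. 88.

[3] A. Bouillon, G. Samaey and K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control. *SIAM J. Sci. Comput.* **46** (2024) A2298–A2323.

[4] P.Y. Fung and S.Y. Hon, Block $\omega$-circulant preconditioners for parabolic optimal control problems. *SIAM J. Matrix Anal. Appl.* **45** (2024) 2263–2286.

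[5] S.Y. Hon, P.Y. Fung and X.-L. Lin, An optimal diagonalization-based preconditioner for parabolic optimal control problems. *SIAM J. Matrix Anal. Appl.* **47** (2026) 214–243.

[6] P.Y. Fung and S.Y. Hon, A diagonalization-based preconditioner for Crank–Nicolson discretized parabolic optimal control problems. arXiv:2612.23987 (2026).

[7] G. Garai, Continuous two-sided ParaDiag convergence for parabolic optimal control. arXiv:2612.17431 (2026).

[8] A. Greenbaum, V. Pták and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* **17** (1996) 465–469.

[9] N.M. Nachtigal, S.C. Reddy and L.N. Trefethen, How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.* **13** (1992) 778–795.

[10] H. Kwakernaak and R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control* **17** (1972) 79–86.

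[11] T.A. Driscoll, K.-C. Toh and L.N. Trefethen, From potential theory to matrix iterations in six steps. *SIAM Rev.* **40** (1998) 547–578.

[12] A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.* **15** (1994) 348–358.

[13] J. Liesen and P. Tichý, Max-min and min-max approximation problems for normal matrices revisited. *Electron. Trans. Numer. Anal.* **41** (2014) 159–166.

[14] I. Gohberg, P. Lancaster and L. Rodman, *Indefinite Linear Algebra and Applications*. Birkhäuser, Basel (2005).

[15] J.B. Garnett and D.E. Marshall, *Harmonic Measure*. Cambridge University Press, Cambridge (2005).
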